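# When Does a Higher False-Positive Cost Give Fewer Positives? A Classification of Convex Losses

Claude

*Autonomous unpublished manuscript*

**Résumé.** L'élagage de l'algorithme CONE repose sur une propriété de monotonie, démontrée pour un classifieur optimal mais appliquée au SVM et à la régression logistique. Nous déterminons les pertes convexes qui la possèdent. À partir de deux attributs, seule la perte exponentielle convient. Avec un seul attribut, un critère exact accepte le SVM et rejette la régression logistique. Dans le plan, ces deux méthodes peuvent approcher toute suite finie de valeurs de la F-mesure.

**Mots-clef :** Cost-sensitive Learning, F-measure, Surrogate Losses, Theory.

## 1 Introduction

The $F_\beta$-measure can be optimized by training a classifier with cost $1+\beta^2-t$ on false negatives and cost $t$ on false positives, and then searching over $t$ [PUG14]. The CONE algorithm [BEF+18] accelerates this search by excluding regions of the $(t,F)$ plane. Its pruning step rests on one fact: raising $t$ cannot increase the number of predicted positives. This fact is proved for exact minimizers of the weighted 0/1 error, while the experiments apply it to linear SVMs and logistic regression. We ask: **for which convex losses is it true?**

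Earlier work falls into two groups. The first improves the search, by sharper cones [BEF+19] or by bisection [NRT+22], with guarantees that depend on the learner being nearly optimal for the weighted 0/1 error. The second studies how surrogate learners respond to their parameters. Class weights can change the direction of a linear classifier [BHH06, FH13]. Cost-sensitive SVMs need not give nested decision sets, which led [LS10] to impose nesting through constraints. The regularization path of an SVM can have exponentially many bends as the dimension grows [GJM12]. To our knowledge, neither group identifies the losses that respond monotonically to costs, or the $(t,F)$ curves that the other losses can produce.

We prove three results, the first two for every nonincreasing calibrated convex loss, smooth or not:

- with two or more features, only the exponential loss is monotone, and with a ridge penalty and the costs of CONE, no loss is (Theorem 1);
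- with one feature, monotonicity is equivalent to a condition on the elasticity $-u\ell''(u)/\ell'(u)$. Logistic regression fails it, and the penalized loss $(1-u)_+^p$ satisfies it exactly for $1\le p\le3$ (Theorem 2);
- with two features, the $(t,F)$ curve of an SVM or of logistic regression can pass arbitrarily close to any prescribed values at finitely many costs (Theorem 3).

Section 2 fixes the setting and Section 3 proves the results. Section 4 applies them to common losses and gives two examples that can be checked by hand. Section 5 concludes.

## 2 Notations and context

### 2.1 The binary classification setting

A sample $S$ is a finite list of examples $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$ containing both classes. Let $P$ be its number of positives and let $K=1+\beta^2$. A classifier with $e_1$ false negatives, $e_2$ false positives and $TP=P-e_1$ true positives has
$$F=\frac{K\cdot TP}{\beta^2P+TP+e_2}.$$

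A *cost schedule* is a pair of positive $C^1$ functions $c_+(t),c_-(t)$ on an open interval, with $\dot c_+<0<\dot c_-$. Dots denote derivatives in $t$. Unless stated otherwise, we use the schedule of CONE, $a(t)=(K-t,\,t)$ for $0<t<K$.

### 2.2 The surrogate learners

A *loss* is a convex nonincreasing function $\ell:\mathbb R\to[0,\infty)$ that is differentiable at $0$ with $\ell'(0)<0$. For convex functions, this last condition is classification calibration [BJM06]. We write $g=-\ell'$, regard $\ell''$ as a nonnegative measure, and set
$$u_0=\sup\{u:g(u)>0\}\in(0,\infty].$$

Given $\lambda\ge0$, the learner returns a score $s(x)=\langle w,x\rangle+b$ minimizing
$$\frac\lambda2\|w\|^2+\sum_i c_{y_i}(t)\,\ell\big(y_is(x_i)\big), \tag{1}$$
and predicts its sign. The usual parameter $C$ is $1/\lambda$.

**Definition 1.** A *reversal* consists of a sample, two values $t'<t$ at which (1) has minimizers, and a point $x_0$ whose score is negative for every minimizer at $t'$ and positive for every minimizer at $t$. The learner is *monotone in dimension $n$* if it has no reversal in $\mathbb R^n$.

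### 2.3 Base Results

For exact minimizers of the weighted 0/1 error, Lemma 2 of [BEF+18] states that $e_1-e_2$ is nondecreasing in $t$. This quantity is $P$ minus the number of predicted positives. Their Proposition 3 deduces a pruning bound, which implies that once $F=0$, it stays $0$ for all larger $t$.

A monotone learner has both properties, leaving aside nonunique minimizers and examples of score exactly zero. Indeed its set of predicted positives shrinks, so that
$$F(t)\le\frac{K\cdot TP(t')}{\beta^2P+TP(t')}\qquad(t>t'). \tag{2}$$
Conversely, our proofs show that every non-monotone learner violates the conclusion of their Lemma 2 on some training sample.

We will use the following standard fact.

**Lemma 1.** *Let finite convex functions $J_r$ on $\mathbb R^d$ converge pointwise to a function $J$ whose set of minimizers is nonempty and bounded. For every $\delta>0$ and all large $r$, $J_r$ has minimizers, and they all lie within $\delta$ of that set.*

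**Proof.** The convergence is locally uniform [Roc70, Theorem 10.8]. For large $r$, the values of $J_r$ on the boundary of the $\delta$-neighborhood therefore exceed its value at a fixed minimizer of $J$. Convexity gives the claim. □

**From populations to samples.** A *population* replaces the two classes in (1) by compactly supported finite measures. It also replaces $\lambda$ by a constant $\Lambda\ge0$, which is positive exactly when $\lambda$ is.

Approximate these measures weakly by points of their supports, each of mass $1/M$. If $\lambda>0$, multiply all features by $\sqrt{\lambda/(\Lambda M)}$. After the corresponding rescaling of $w$, the objective (1) divided by $M$ converges pointwise to the population objective, so Lemma 1 applies. Adding one example does not change the limit.

Adding a penalty $\lambda b^2/2$ does not change the limit either. Our negative results therefore also cover an intercept fitted through a constant feature, as in [BEF+18]. Our positive results concern the free intercept of (1).

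## 3 Contributions

We first derive a local test for reversals. We use it to classify the losses, and then turn to the $(t,F)$ curves.

### 3.1 A local test for reversals

Since $g(0)>0$ and $g(u)\to0$ as $u\to\infty$, the support of $\ell''$ contains a point $u_1>0$. A *test function* is a smooth nonnegative function with compact support in $\mathbb R\setminus\{0\}$. For test functions $f_\pm$ normalized by $\int gf_\pm=1$, put
$$\bar u_\pm=\int u\,g(u)f_\pm(u)\,du,\qquad D=\bar u_++\bar u_-.$$
The pair is *admissible* if $f_\pm(u_1)>0$, and if $D=0$ when $\lambda=0$ and $D>0$ when $\lambda>0$.

There are admissible pairs with $f_+=f_-$ positive on any given compact subset of $\mathbb R\setminus\{0\}$. To get one, adjust $\int ugf$ by adding a bump in $(-\infty,0)$ or in $(0,u_0)$, and normalize.

Fix a schedule, a value $t_0$ and an admissible pair. Let $\chi$ be a smooth even probability density with compact support, and let $\psi_\pm$ be smooth functions with
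$$\int\psi_+gf_++\int\psi_-gf_-=0. \tag{3}$$
Consider the planar population with $\Lambda=D$ in which, for the class $y=\pm$, the vector $v=yx$ has density
$$f_y(v_1)\,\chi(v_2-\psi_y(v_1))/c_y(t_0).$$
For $n=1$, drop the second coordinate. Finally, let $\kappa_\pm=|\dot c_\pm(t_0)|/c_\pm(t_0)$.

**Lemma 2.** *Near $t_0$, this population has a unique minimizer. It is $C^1$ in $t$ and equals $w=(1,0)$, $b=0$ at $t_0$. If the learner is monotone in dimension $n\in\{1,2\}$, then at $t_0$ we have $\dot b\le0$, and the measures*
$$\Gamma_\pm(du)=f_\pm(u)\big(\pm\kappa_\pm\,g(u)\,du+(\dot w_1u\pm\dot b)\,\ell''(du)\big)$$
*satisfy*
$$D\dot w_1+\int u\,d\Gamma_++\int u\,d\Gamma_-=0,\qquad \int d\Gamma_+-\int d\Gamma_-=0, \tag{4}$$
*and, when $n=2$,*
$$\int\psi_+\,d\Gamma_++\int\psi_-\,d\Gamma_-=0. \tag{5}$$
*System (4) determines $(\dot w_1,\dot b)$, independently of $\psi_\pm$.*

**Proof.** Using the margin $\langle w,v\rangle+yb$ as integration variable in place of $v_1$ shows that the objective is smooth in $(w,b)$ near $w_1=1$. At $t_0$, its gradient vanishes at the stated point by the normalization, the definition of $D$, and (3). Its Hessian there, in the direction $(p,r)$, is
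$$D\|p\|^2+\sum_{y=\pm}\iint(\langle p,v\rangle+yr)^2f_y(v_1)\chi(v_2-\psi_y(v_1))\,dv_2\,\ell''(dv_1).$$
If this vanishes, the inner integrals vanish at $v_1=u_1$. This forces $p_2=0$ and $p_1u_1\pm r=0$, so the Hessian is positive definite. Convexity and the implicit function theorem give the first claims.

The point $x_0=(0,x_2)$ has score $0$ at $t_0$, with derivative $\dot w_2x_2+\dot b$. Suppose this derivative is positive. For $t'<t_0<t$ close to $t_0$, the score of $x_0$ goes from negative to positive. On the support of the population, which avoids the line $x_1=0$, the scores keep their signs and stay away from zero. Pass to a large sample and add $x_0$ to it. By Lemma 1, exactly one training example changes its prediction between $t'$ and $t$, and it becomes positive.

Monotonicity therefore gives $\dot w_2x_2+\dot b\le0$ for every $x_2$, that is, $\dot w_2=0$ and $\dot b\le0$. Differentiating the stationarity equations in $w_1$, $b$ and $w_2$ now gives (4) and (5). The matrix of (4) is a principal submatrix of the Hessian, and (4) does not involve $\psi_\pm$. □

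### 3.2 Two or more features

Call $\ell$ *exponential* if $\ell(u)=\alpha e^{-\theta u}+\text{const}$ with $\alpha,\theta>0$.

**Theorem 1.** *Let $n\ge2$ and fix any cost schedule. The learner is monotone in dimension $n$ if and only if $\ell$ is exponential and either $\lambda=0$ or $c_+c_-$ is constant.*

**Proof.** *Sufficiency.* This is a familiar computation from boosting (compare [FHT00]). Up to a term independent of $(w,b)$, the data term of (1) has the form $c_+e^{-\theta b}U(w)+c_-e^{\theta b}V(w)$. Its minimum over $b$ is $2\sqrt{c_+c_-UV}$, attained at
$$b=\frac1{2\theta}\log\frac{c_+U}{c_-V}.$$
Under either hypothesis, the set of optimal $w$ does not depend on $t$. For each such $w$, the intercept decreases with $t$.

*Necessity.* Padding with zero features reduces the claim to $n=2$. Fix $t_0$ and an admissible pair $f_+=f_-=f$. By Lemma 2, the linear functional (5) of $(\psi_+,\psi_-)$ vanishes on the kernel of the functional (3). It is therefore a multiple of it, so $\Gamma_\pm=\zeta fg\,du$ for one constant $\zeta$. On $\{f>0\}$ this reads
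$$\kappa_+g\,du+(\dot w_1u+\dot b)\,\ell''=\zeta g\,du=-\kappa_-g\,du+(\dot w_1u-\dot b)\,\ell''. \tag{6}$$
Subtracting gives $2\dot b\,\ell''=-(\kappa_++\kappa_-)g\,du$. Hence $\dot b<0$, and $\ell''=\theta g\,du$ on $\{f>0\}$, with $\theta=-(\kappa_++\kappa_-)/(2\dot b)$.

The set $\{f>0\}$ can contain $[-2,-1]$, which fixes $\theta$, together with any compact subset of $\mathbb R\setminus\{0\}$. Moreover $\ell''$ has no atom at $0$. Thus $g'=-\theta g$ on $\mathbb R$, and $\ell$ is exponential.

Substituting $\ell''=\theta g\,du$ into (6) gives $\dot w_1=0$ and $\zeta=(\kappa_+-\kappa_-)/2$. The first equation of (4) becomes $\zeta D=0$. If $\lambda>0$, then $D>0$, so $\kappa_+=\kappa_-$. This says that $\log(c_+c_-)$ has derivative zero at the arbitrary point $t_0$. □

Since $t(K-t)$ is not constant, no penalized learner is monotone under $a(t)$ once $n\ge2$. The theorem also gives the repair: use the exponential loss with the costs $a(t)/\sqrt{t(K-t)}$. The pruning bound (2) is then valid in every dimension.

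### 3.3 One feature

On the line the classifier cannot rotate, and more losses are monotone.

**Definition 2.** An *increasing elasticity* for $\ell$ is a nondecreasing function $\rho:(-\infty,u_0)\to\mathbb R$ such that
$$u\,\ell''(du)\le\rho(u)g(u)\,du\ \text{ on }(-\infty,u_0),\qquad\text{with equality on }(-u_0,u_0).$$

Such a $\rho$ is nonpositive for $u<0$ and nonnegative for $u>0$. A smooth strictly decreasing loss has one exactly when $-u\ell''/\ell'$ is nondecreasing.

This ratio is the Arrow–Pratt relative risk aversion of the utility $-\ell$ [Pra64]. Portfolio theory has a similar contrast between one risky asset and several [Har75]. The next proof borrows the single-crossing technique of comparative statics [Ath02].

**Lemma 3.** *Let $n=1$ and let $\rho$ be an increasing elasticity for $\ell$. Replace the penalty in (1) by $\mu|w|^q/q$, with $\mu>0$ and $q>1$. Let $s'$ and $s$ be minimizers at $t'<t$, both bounded in absolute value by $\Omega$ on the sample. If $\rho(-\Omega)\ge1-q$, then no point $x_0$ satisfies $s'(x_0)<0<s(x_0)$.*

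**Proof.** Suppose such a point exists. Primes mark quantities at $t'$. About the costs, we use only $c_+<c'_+$ and $c_->c'_-$.

*Reductions.* Let $\bar x_\pm$ be the class means. If $w\ne0$ and $w(\bar x_+-\bar x_-)\le0$, Jensen's inequality shows that the constant score $s(\bar x_+)$ has no larger loss. It also has a smaller penalty, which is impossible. The same holds for $w'$, so after a reflection we may assume $w,w'\ge0$. The map $(x,y)\mapsto(-x,-y)$, with the two costs swapped, preserves slopes and exchanges the roles of $s$ and $s'$. We may therefore assume $w\ge w'\ge0$.

Optimality provides $g_i\in-\partial\ell(y_is(x_i))$ with $c_+\sum_+g_i=c_-\sum_-g_i$, where $\sum_\pm$ runs over a class. For every pivot $p$, it also gives
$$\mu w^{q-1}=c_+A-c_-B,\qquad A=\sum\nolimits_+g_i(x_i-p),\quad B=\sum\nolimits_-g_i(x_i-p). \tag{7}$$
The same relations hold with primes. The class sums of the $g_i$ are positive. Otherwise all $g_i$ vanish and $w=0$, whereas a constant score gives one class a nonpositive margin. Likewise the class sums of the $g_i'$ are positive.

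If $w=w'$, then $s>s'$ everywhere, and we get the contradiction
$$c_+\sum\nolimits_+g_i<c'_+\sum\nolimits_+g'_i=c'_-\sum\nolimits_-g'_i<c_-\sum\nolimits_-g_i.$$
So $w>w'$, and the two scores cross at a point $x^*<x_0$, where they are negative. Since subgradients are monotone,
$$y_i(g_i-g_i')(x_i-x^*)\le0\quad\text{for all }i. \tag{8}$$
Let $\xi=\sum_-g_ix_i/\sum_-g_i$.

*Case $\xi\ge x^*$.* Take $p=x^*$. Then $B\ge0$, so $A>0$ by (7). By (8), $A\le A'$ and $B\ge B'$. Hence
$$\mu w^{q-1}<c'_+A-c'_-B\le c'_+A'-c'_-B'=\mu (w')^{q-1},$$
which contradicts $w>w'$.

*Case $\xi<x^*$.* Set $\rho=+\infty$ on $[u_0,\infty)$. For $x\le x^*$ we have $s(x)\le s'(x)<0$, and we define
$$I_\pm(x)=\int_{\log|s'(x)|}^{\log|s(x)|}|\rho(\mp e^r)|\,dr.$$
The integrands are nonnegative and nondecreasing. As $x$ decreases, neither the left end nor the length of the interval decreases. So $I_\pm$ are nonincreasing in $x$.

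By Definition 2, the function $g(u)\exp\big(\int^u\rho(v)\,dv/v\big)$ is nonincreasing on $(-\infty,0)$, and it is constant on each of $(-u_0,0)$ and $(0,u_0)$. Also $g=0$ beyond $u_0$. Consequently, for $x_i<x^*$,
$$g_i\ge e^{I_+(x_i)}g'_i\ \ \text{if }y_i=+1,\qquad g_i\le e^{-I_-(x_i)}g'_i\ \ \text{if }y_i=-1. \tag{9}$$
Both hold with equality whenever $x_i\le x^*$ and $|s(x_i)|<u_0$.

Put $R_+=e^{I_+(\xi)}\ge1$ and $R_-=e^{-I_-(\xi)}\le1$. Some negative example has $x_i\le\xi$ and $g_i>0$. This gives $|s(\xi)|\le u_0$ and, by (9), $R_->0$. We claim that
$$y_i\,(g_i-R_{y_i}g'_i)(x_i-\xi)\le0\quad\text{for all }i.$$
For $x_i<\xi$, this follows from (9). For $\xi<x_i\le x^*$, it follows from the equality case of (9). For $x_i>x^*$, it follows from (8).

Take $p=\xi$, so that $B=0$ and $A>0$. Summing the claim over each class gives $A\le R_+A'$ and $B'\le0$. Thus
$$\mu w^{q-1}=c_+A<c'_+R_+A'\le R_+\,\mu(w')^{q-1}.$$
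In particular $w'>0$. But $|s(\xi)|\le\Omega$ and $|\rho|\le q-1$ on $[-\Omega,0)$, so
$$R_+\le|s(\xi)/s'(\xi)|^{q-1}\le(w/w')^{q-1}.$$
This is a contradiction. □

**Theorem 2.** *Let $n=1$ and use the costs $a(t)$.*

*(i) For $\lambda=0$, the learner is monotone if and only if $\ell$ has an increasing elasticity.*

*(ii) For $\lambda>0$, it is monotone if and only if $\ell$ has an increasing elasticity $\rho\ge-1$.*

**Proof.** *Sufficiency.* Part (ii) is Lemma 3 with $q=2$.

For (i), suppose there is a reversal, and add the penalty $\mu|w|^q/q$ at both costs. A penalized minimizer has $|w|$ no larger than that of a fixed unpenalized one, and its loss is at most that of the zero score. Since both classes are present, its scores on the sample are bounded by some $\Omega$ independent of $\mu$ and $q$. Choose $q>1$ with $\rho(-\Omega)\ge1-q$, and let $\mu\to0$. Accumulation points of penalized minimizers are unpenalized minimizers. The strict signs at $x_0$ therefore persist for small $\mu$, which contradicts Lemma 3.

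*Necessity.* Let $\nu(du)=u\,\ell''(du)$ and take an admissible pair. The matrix $H$ of (4) has entries
$$H_{ww}=D+\int u(f_++f_-)\,d\nu,\qquad H_{wb}=\int(f_+-f_-)\,d\nu.$$
Cramer's rule gives
$$-\dot b\,\det H=\kappa_+(H_{ww}-\bar u_+H_{wb})+\kappa_-(H_{ww}+\bar u_-H_{wb}).$$
This is nonnegative by Lemma 2. The matrix $H$ does not depend on $t_0$, and $\kappa_+/\kappa_-=t_0/(K-t_0)$ tends to $0$ with $t_0$. Hence $H_{ww}+\bar u_-H_{wb}\ge0$, that is,
$$\int(u+\bar u_-)f_+\,(g\,du+d\nu)+\int(u-\bar u_-)f_-\,d\nu\ge0. \tag{10}$$
By taking convex combinations with an admissible pair and passing to the limit, (10) extends to all normalized pairs of test functions with $D=0$. If $\lambda>0$, it extends to all those with $D\ge0$.

Fix $z\in(-u_0,u_0)\setminus\{0\}$. Using one bump on each side of $-z$, choose $f_-$ supported within $\varepsilon$ of $-z$, of height $O(1/\varepsilon)$, with $\bar u_-=-z$. The last integral of (10) is then bounded by a constant times the $|\nu|$-measure of the punctured $\varepsilon$-neighborhood of $-z$, which tends to $0$. It follows that
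$$\int(u-z)f\,(g\,du+d\nu)\ge0 \tag{11}$$
for every test function $f$ supported in $(-\infty,u_0)$ with $\int(u-z)fg=0$. If $\lambda>0$, the condition $\int(u-z)fg\ge0$ suffices.

Take test functions $f_1$ supported in $(-\infty,z)$ and $f_2$ supported in $(z,u_0)$, with $\int|u-z|f_jg=1$. Applying (11) to $f_1+f_2$ gives
$$\int|u-z|f_1\,d\nu\le\int|u-z|f_2\,d\nu.$$
Let $\rho(z)$ be the infimum of the right side over $f_2$. Since $\nu$ has no atom at $0$,
$$\nu\le\rho(z)g\,du\ \text{ on }(-\infty,z),\qquad \nu\ge\rho(z)g\,du\ \text{ on }(z,u_0). \tag{12}$$
If $\lambda>0$, applying (11) to $f_2$ alone gives $\rho(z)\ge-1$.

For $z<z'$, (12) places $\nu$ between $\rho(z)g\,du$ and $\rho(z')g\,du$ on $(z,z')$. So $\rho$, completed by $\rho(0)=0$, is nondecreasing, and $\nu=\rho g\,du$ on $(-u_0,u_0)$. If $u_0<\infty$, then (12) also shows that $\inf\rho$ is finite and that $\nu\le(\inf\rho)g\,du$ on $(-\infty,-u_0]$. Extending $\rho$ by this constant completes the proof. □

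### 3.4 Every finite pattern occurs in the $(t,F)$ plane

The reversals of Lemma 2 move a single example. For the two learners used with CONE, almost the whole positive class can move back and forth, as often as we wish.

**Theorem 3.** *Let $\ell(u)$ be $(1-u)_+$ or $\log(1+e^{-u})$, and let $\lambda>0$. Take any $0<t_1<\dots<t_k<K$, any $F_1,\dots,F_k\in[0,1]$ and any $\delta>0$. There is a sample in the unit disc of $\mathbb R^2$ on which, for every $j$, every minimizer at $t_j$ has no false positive and has a training F-measure within $\delta$ of $F_j$. This F-measure is exactly $0$ when $F_j=0$.*

In the construction, a few distant positives cancel the pull of the other positives on the second weight. The negatives then steer that weight independently at each $t_j$.

We use the Poincaré–Miranda theorem [Kul97]: a continuous map $\Phi:[-1,1]^k\to\mathbb R^k$ has a zero if each $\Phi_j$ is negative on the face $\tau_j=-1$ and positive on the face $\tau_j=1$.

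**Proof.** Put $g_0=g(0)$, $\Lambda=16K$, $X=[-2,-1]$ and $c^j_\pm=c_\pm(t_j)$. Both losses have $g\le1$. Choose $Q$ so large that the distinct numbers $\pi_j=c_+^jg_0/(c_-^jQ)$ are all below $g(1/2)$.

*Step 1: a one-dimensional problem.* Consider
$$J_j^0(w,b)=\frac\Lambda2w^2+c_-^jQ\int_X\ell(-wx-b)\,dx-c_+^jg_0b.$$
It is coercive because $\ell(u)\ge(-u)_+$ and $0<\pi_j<1$. At a minimizer $(w_j,b_j)$, there is a selection $\alpha_j(x)\in-c_-^jQ\,\partial\ell(-w_jx-b_j)$ with
$$\int_X\alpha_j=c_+^jg_0,\qquad \Lambda w_j=\int_X|x|\,\alpha_j.$$
Thus $0<w_j\le1/8$. Since $\pi_j<g(1/2)$, some $x\in X$ has $-w_jx-b_j>1/2$, and so $b_j<-1/4$.

The minimizer is unique. The penalty determines $w_j$, and the objective is strictly convex in $b$ near $b_j$. For the hinge loss, the latter holds because the score crosses $-1$ inside $X$, at $-1-\pi_j$.

The functions $\alpha_j$ are linearly independent. For the hinge loss, they are multiples of the indicators of the distinct intervals $[-1-\pi_j,-1]$. For the logistic loss, they are multiples of the meromorphic functions $1/(1+e^{-w_jx-b_j})$, and the pairs $(w_j,b_j)$ are distinct because the $\pi_j$ are. In a nontrivial combination, a term with the largest $w_j$ has a pole at $(-b_j+\mathrm i\pi)/w_j$ that no other term has.

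We can therefore choose polynomials $\psi_l$ with $\int_X\alpha_j\psi_l=\mathbf 1_{j=l}$. For $\tau\in[-1,1]^k$, put $\psi_\tau=\Lambda\sum_l(b_l-\tau_l)\psi_l$.

*Step 2: the planar problem.* Place negatives of total mass $Q$ at $(x,\varepsilon\psi_\tau(x))$, with $x$ uniform in $X$. Place positives of total mass $1$ at $(0,z/\varepsilon)$, with $z$ uniform in $[1-h,1+h]$. Write the weight vector as $(w,\varepsilon\omega)$ and consider
$$J_j=\frac\Lambda2(w^2+\varepsilon^2\omega^2)+c_-^jQ\int_X\ell(-wx-\varepsilon^2\omega\psi_\tau(x)-b)\,dx+c_+^j\big[\mathbb E_z\,\ell(b+\omega z)+g_0\,\omega_+\big].$$
The term $g_0\omega_+=g_0\max(\omega,0)$ will be supplied by the distant positives in Step 4.

Let $\sigma=b+\omega$. At $\varepsilon=h=0$,
$$J_j=J_j^0(w,b)+c_+^j\big[\ell(\sigma)+g_0\sigma+g_0(-\omega)_+\big].$$
The bracket is at least $\ell(0)$, with equality at $\omega=-b$ when $b<0$. The minimizers thus have $(w,b)=(w_j,b_j)$, and $\omega$ ranges over a bounded set. By Lemma 1, applied along arbitrary sequences, the minimizers for $(\varepsilon,h)\to0$ have $(w,b)\to(w_j,b_j)$ and bounded $\omega$, uniformly in $\tau$.

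For small $\varepsilon>0$ and small $h\ge0$, we then have $b<0$, and all negatives have negative scores. The minimizer is unique: the penalty determines $(w,\omega)$, and the argument of Step 1 determines $b$. By Lemma 1 again, it is continuous in $(\tau,h)$.

*Step 3: steering the threshold.* Let $h=0$. Stationarity in $\omega$ and bounded convergence give, uniformly in $\tau$ as $\varepsilon\to0$,
$$0=\varepsilon^2\big(\Lambda(\sigma-\tau_j)+o(1)\big)+c_+^j(g_0\vartheta-\gamma). \tag{13}$$
Here $\gamma\in-\partial\ell(\sigma)$, and $\vartheta\in[0,1]$ equals $1$ if $\omega>0$. We used $\int_X\alpha_j\psi_\tau=\Lambda(b_j-\tau_j)$.

Fix $\varepsilon$ so small that the $o(1)$ term is less than $\Lambda$ in absolute value. If $\tau_j=1$ and $\sigma\le0$, then $\gamma\ge g_0$ and the right side of (13) is negative. If $\tau_j=-1$ and $\sigma\ge0$, then $\omega>0$ and $\gamma\le g_0$, so it is positive. Hence $\sigma>0$ on the face $\tau_j=1$, and $\sigma<0$ on the face $\tau_j=-1$.

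Define $r_j\in[0,1]$ by $F_j=Kr_j/(\beta^2+r_j)$. Put $z_j=1+h(1-2r_j)$ if $F_j>0$, and $z_j=1+2h$ if $F_j=0$. Let $\Phi_j(\tau)$ be the value of $b+\omega z_j$ at the minimizer of $J_j$. By compactness, the signs on the faces persist for a small $h>0$. The Poincaré–Miranda theorem gives a $\tau$ with $\Phi(\tau)=0$.

For this $\tau$, the minimizer at $t_j$ has $\omega=-b/z_j>0$. A positive is therefore recognized exactly when $z>z_j$, which happens for a fraction $r_j$ of them.

*Step 4: a finite sample.* Discretize as in Section 2.3 with $M=L^4$, and add $\lfloor g_0L^3\rfloor$ positives at $(0,-L/\varepsilon)$. As $L\to\infty$, their normalized loss satisfies
$$\lfloor g_0L^3\rfloor L^{-4}\,\ell(b-L\omega)\longrightarrow g_0\,\omega_+.$$
The normalized objectives thus converge to $J_j$, and their minimizers converge by Lemma 1.

For large $L$, all negatives are classified correctly. The distant positives are missed, but they form a vanishing fraction of their class. The recall therefore tends to $r_j$, and it is exactly $0$ when $F_j=0$. Finally, the rescaling of Section 2.3 has order $L^{-2}$, which puts every point in the unit disc. □

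For these two learners, observed values $(t_i,F_i)$ alone thus exclude no open region of the $(t,F)$ plane. Consider any deterministic wrapper that sees only the values $F_i$ and stops after finitely many trainings. Answer $0$ to all its queries. Theorem 3 gives a sample consistent with these answers, on which the returned cost has $F=0$ while another cost has $F\ge1-\delta$.

This does not contradict the cone bounds of [BEF+18, BEF+19]. They contain an offset for the 0/1 suboptimality of the learner, and the theorem shows that this offset cannot be neglected.

## 4 Examples

### 4.1 Common losses

Table 1 follows from Theorems 1 and 2. For $(1-u)_+^p$ we have $u_0=1$, and the infimum of the elasticity on $(-1,1)$ is $-(p-1)/2$. This gives the threshold $p=3$. The logistic elasticity is negative on $(-\infty,0)$ and tends to $0$ at $-\infty$, so it is not nondecreasing.

TABLE 1 – Is the learner monotone under the costs $a(t)$?

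| Loss | $\rho$ on $(-u_0,u_0)$ | $n=1$, $\lambda=0$ | $n=1$, $\lambda>0$ | $n\ge2$, $\lambda=0$ | $n\ge2$, $\lambda>0$ |
|---|---|---|---|---|---|
| Hinge | $0$ | yes | yes | no | no |
| $(1-u)_+^p$, $1<p\le3$ | $(p-1)u/(1-u)$ | yes | yes | no | no |
| $(1-u)_+^p$, $p>3$ | $(p-1)u/(1-u)$ | yes | no | no | no |
| Exponential | $u$ | yes | no | yes | no |
| Logistic | $u/(1+e^{-u})$ | no | no | no | no |

### 4.2 Logistic regression on the line

Take $\lambda=0$, with 4 positives at $-1$, 150 negatives at $0$ and 5 positives at $1$. Substitution into the two likelihood equations gives the fitted odds:
$$e^{s(x)}=\tfrac2{11}\,2^x\ \text{ for }\ \tfrac{c_-}{c_+}=\tfrac{143}{450},\qquad e^{s(x)}=\tfrac4{59}\,4^x\ \text{ for }\ \tfrac{c_-}{c_+}=\tfrac{413}{500}.$$
At $x=2$, the odds rise from $8/11$ to $64/59$. The prediction there turns positive although the relative cost of a false positive has more than doubled.

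### 4.3 An SVM in the plane

Take $\beta=1$ and $\lambda=250$, which is $C=1$ after dividing the features by $\sqrt{250}$. The sample has 9 positives at $(0,25)$, one positive at $(0,-225)$, 15 negatives at $(-1,-1)$ and 20 negatives at $(-4,1)$. Table 2 lists the solutions, with the dual variable of each example in the four groups, in this order.

TABLE 2 – Exact SVM solutions on a sample of 45 points.

| $t$ | $w$ | $b$ | Dual variables | $F$ |
|---|---|---|---|---|
| $1/2$ | $(0.15,\ 0)$ | $-0.4$ | $3/2,\ 3/2,\ 1/2,\ 3/8$ | $0$ |
| $1$ | $(0.04,\ 0.04)$ | $-0.92$ | $1,\ 1,\ 2/3,\ 0$ | $18/19$ |

Both rows satisfy the KKT conditions. Each solution is unique, since one group has its dual variable strictly between its bounds. After observing $F=0$ at $t=1/2$, the pruning rule would discard $t=1$, where the SVM makes a single error.

## 5 Conclusion

We have determined which convex losses give linear learners the monotonicity behind the pruning step of CONE. With several features, only the exponential loss does, and a ridge penalty further requires costs of constant product. With one feature, the elasticity of the loss decides, and it separates the SVM from logistic regression. In the plane, these two learners can approximate any finite pattern of F-measures.

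These are worst-case results, and Theorem 3 gives no bound on the sample size. It remains open how many examples a given pattern requires, and which distributional assumptions make pruning approximately safe.

## Références

[Ath02] S. Athey. Monotone comparative statics under uncertainty. *Quarterly Journal of Economics*, 2002.

[BEF+18] K. Bascol, R. Emonet, E. Fromont, A. Habrard, G. Metzler, and M. Sebban. CONE : Un algorithme d'optimisation de la F-Mesure par pondération des erreurs de classification. In *CAp*, 2018.

[BEF+19] K. Bascol, R. Emonet, E. Fromont, A. Habrard, G. Metzler, and M. Sebban. From cost-sensitive classification to tight F-measure bounds. In *AISTATS*, 2019.

[BHH06] F. Bach, D. Heckerman, and E. Horvitz. Considering cost asymmetry in learning classifiers. *JMLR*, 2006.

[BJM06] P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.

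[FH13] W. Fithian and T. Hastie. Finite-sample equivalence in statistical models for presence-only data. *Annals of Applied Statistics*, 2013.

[FHT00] J. Friedman, T. Hastie, and R. Tibshirani. Additive logistic regression: a statistical view of boosting. *Annals of Statistics*, 2000.

[GJM12] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 2012.

[Har75] O. Hart. Some negative results on the existence of comparative statics results in portfolio theory. *Review of Economic Studies*, 1975.

[Kul97] W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 1997.

[LS10] G. Lee and C. Scott. Nested support vector machines. *IEEE Transactions on Signal Processing*, 2010.

[NRT+22] H. Narasimhan, H. Ramaswamy, S. Tavker, D. Khurana, P. Netrapalli, and S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695, 2022.

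[Pra64] J. Pratt. Risk aversion in the small and in the large. *Econometrica*, 1964.

[PUG14] S. Puthiya Parambath, N. Usunier, and Y. Grandvalet. Optimizing F-measures by cost-sensitive classification. In *NIPS*, 2014.

[Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
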